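# Necessity of Early Stopping in Gradient Descent for Kernel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel logistic regression, gradient descent (GD) is consistent if it is stopped early. If it is never stopped, its direction tends to the hard-margin support vector machine. This work asks whether the second classifier really makes more mistakes than the first. In fixed dimension $d$, we show that it does for the standard kernels: Gaussian and rational quadratic kernels for every $d$, Laplace and deep ReLU neural tangent kernels for $d\ge2$, and all Matérn kernels for $d\ge3$. For every distribution on a cube with a bounded density, some label noise, and an almost surely unique Bayes label, the excess zero-one error stays above a positive constant as the sample grows. We then show that the damage is limited. For the Gaussian kernel, the limiting error is at most $C_d$ times the Bayes error, an analogue of the Cover–Hart bound for nearest neighbors. Finally, we construct one continuous kernel for which GD needs no stopping on any of these distributions, so some hypothesis on the kernel is necessary.

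## 1 Introduction

An overparameterized classifier trained by *gradient descent* (GD) on the logistic loss eventually fits every training label, including the wrong ones. For linear and kernel models, the direction of the iterates tends to the maximum margin classifier (Soudry et al., 2018; Ji and Telgarsky, 2018), which is the hard-margin support vector machine of Boser et al. (1992). Early stopping prevents this. Yet kernel classifiers that fit noisy labels often come close to the Bayes error in experiments (Belkin et al., 2018b), so it is not obvious that stopping is needed.

For regression in fixed dimension, much is known. Minimum-norm interpolation with Laplace, Sobolev, and neural tangent kernels is inconsistent for the squared loss (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). For the Gaussian kernel, calculations that treat the features as Gaussian predict an unbounded risk (Mallinar et al., 2022; Medvedev et al., 2024).

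These results do not settle the question for classification. A function can have a large squared error and still have the correct sign almost everywhere (Muthukumar et al., 2021). Moreover, the maximum margin classifier is not linear in the labels, so there is no variance formula to analyze.

Wu et al. (2025) studied the question for logistic regression with Gaussian features. They proved that early-stopped GD is calibrated and that asymptotic GD is not. For the zero-one error, they obtained a lower bound of order $1/\sqrt{\ln n}$ on problems that change with the sample size $n$, which still allows consistency. They conjectured a *constant* lower bound for the maximum margin classifier when the covariance spectrum decays fast. Kernel methods are the main source of such spectra, but their features are far from Gaussian.

**Contributions.** We study kernel classification with a fixed data distribution. We assume neither a well-specified model nor any form of Gaussian universality.

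1. **A constant cost of not stopping.** For Sobolev and analytic kernels, the excess zero-one error of asymptotic GD stays above a positive constant on *every* noisy distribution in our data model (Theorem 3.1). Early-stopped GD is consistent on the same problems, so no amount of data replaces early stopping. This is the kernel counterpart of the conjecture of Wu et al. (2025).

2. **A Cover–Hart bound.** For the Gaussian kernel, the limiting error of asymptotic GD is at most $C_d$ times the Bayes error, where $C_d$ depends only on the dimension (Theorem 4.1). Thus the hard-margin Gaussian machine is consistent *if and only if* the labels are noiseless. A weaker upper bound holds for Sobolev kernels (Theorem 4.2).

3. **A kernel that needs no stopping.** We give a continuous kernel, independent of $n$ and of the distribution, for which asymptotic GD is always consistent in our data model (Theorem 5.1).

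**Notation.** Let $\mathcal X=[-1,1]^d$ and $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$, and $Q(x,r)=x+[-r,r]^d$. The space $\mathcal P_D$ of real polynomials in $d$ variables of degree at most $D$ has dimension $N_D=\binom{D+d}{d}$. Constants may change from line to line. A constant $C_d$ depends only on $d$, while $C$ may also depend on the kernel and on the density bound $B$ below. "With high probability" means with probability tending to one as $n\to\infty$.

## 2 Preliminaries

Let $(x_i,y_i)_{i=1}^n$ be independent draws from a distribution $\mu$ on $\mathcal X\times\{\pm1\}$. We also write $\mu$ for the marginal of $x$. Let $\pi(x)=\Pr(y=1\mid x)$. The Bayes label, the zero-one error, and the Bayes error are
$$b(x)=\operatorname{sign}(2\pi(x)-1),\qquad \mathcal E(f)=\mu\{yf(x)\le0\},\qquad \mathcal E^*=\mathcal E(b).$$

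**Data model.** We do not require $\pi$ to be continuous or the density to be bounded below.

**Assumption 1.** The input $x$ has a Lebesgue density $\rho\le B$, both labels have positive probability, and $\pi(x)\ne1/2$ almost surely.

This includes the logistic model $\pi=1/(1+e^{-f^*})$ whenever $f^*\neq0$ almost surely. Define $\omega(v)=\inf\{\int_S|2\pi-1|\,d\mu:\mu(S)\ge v\}$, which is positive for $v>0$. Conditioning on $x$ gives
$$\mathcal E(f)-\mathcal E^*\ \ge\ \Delta(f):=\int_{\{bf<0\}}|2\pi-1|\,d\mu\ \ge\ \omega\big(\mu\{bf<0\}\big).\tag{1}$$

**Gradient descent.** Let $k$ be a continuous, strictly positive definite kernel on $\mathcal X$. Its reproducing kernel Hilbert space $\mathbb H$ has norm $\|\cdot\|$ and is assumed dense in $L^2(\mathcal X)$. For a stepsize $0<\eta\le1/\sup_xk(x,x)$, GD is
$$f_0=0,\qquad f_{t+1}=f_t-\eta\nabla\widehat{\mathcal L}(f_t),\qquad \widehat{\mathcal L}(f)=\frac1n\sum_{i=1}^n\ln\big(1+e^{-y_if(x_i)}\big).$$
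The maximum margin classifier is
$$\hat f=\hat f_n=\arg\min\{\|f\|:\ y_if(x_i)\ge1\text{ for all }i\in[n]\}.\tag{2}$$
It exists and is unique almost surely. We call example $i$ a *support vector* if $y_i\hat f(x_i)=1$. By convexity, deleting examples that are not support vectors leaves $\hat f$ unchanged.

The following facts are known. See Appendix A.1 for sources and a short proof.

**Proposition 2.1 (The two ends of the path).** *Fix the kernel and suppose that Assumption 1 holds.*

(a) *If $t_n\to\infty$ and $t_n/n\to0$, then $\mathbb E\,\mathcal E(f_{t_n})\to\mathcal E^*$.*

(b) *For each $n$, almost surely $f_t/\|f_t\|\to\hat f/\|\hat f\|$ as $t\to\infty$.*

Following Wu et al. (2025), we refer to $\hat f$ as *asymptotic GD*.

**Kernels.** We consider two classes.

**Definition 2.2 (Sobolev kernels).** A kernel is *Sobolev of order $s>d/2$* if $\mathbb H=H^s(\mathcal X)$ with equivalent norms. For these kernels we always require that $d\ge3$ or $s<d$.

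**Definition 2.3 (Analytic kernels).** A kernel, which may depend deterministically on $n$, is *analytic* if there are $C_0\ge1$ and numbers $\Lambda_n\ge1$ with the following property. For all fixed $0<a<a'$, all large $n$, and all integers $D\in[an^{1/d},a'n^{1/d}]$:

- **(A1)** for every $f\in\mathbb H$, some $p\in\mathcal P_D$ satisfies $\|f-p\|_\infty\le e^{-\Lambda_nD/C_0}\|f\|$;
- **(A2)** there is a function $w\ge1$ on $\mathcal X$ such that $\|wp\|\le e^{C_0\Lambda_nD}\|p\|_\infty$ for every $p\in\mathcal P_D$.

These conditions are preserved if the $n$-th kernel is used with $n+r$ examples, for fixed $r$. The following examples are verified in Appendix A.2.

**Proposition 2.4 (Examples).**

(a) *The Gaussian kernel $\exp(-|x-x'|^2/2\tau_n^2)$ is analytic, with $C_0=3$ and $\Lambda_n\to\infty$, whenever $\tau_n^2n^{1/d}\to\infty$. This covers every fixed bandwidth.*

(b) *The rational quadratic kernel $(1+|x-x'|^2/\ell^2)^{-\beta}$ is analytic for all fixed $\ell,\beta>0$.*

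(c) *For $d\ge3$, every Matérn kernel is Sobolev. For $d\ge2$, so is the Laplace kernel, and so is the ReLU neural tangent kernel with at least two hidden layers, evaluated at $(x,1)/|(x,1)|$.*

## 3 Lower Bounds for Asymptotic GD

### 3.1 A Constant Excess Error

The following is our main result. It is proved in Appendix C.

**Theorem 3.1 (Early stopping is necessary).** *Suppose that Assumption 1 holds with $\mathcal E^*>0$, and that the kernel is Sobolev or analytic. For every $\delta>0$ there is $c>0$, independent of $n$, such that for all large $n$, with probability at least $1-\delta$,*
$$\mathcal E(\hat f)-\mathcal E^*\ \ge\ \Delta(\hat f)\ \ge\ c.$$

By Proposition 2.1(b) and Fatou's lemma, the same event gives $\liminf_{t\to\infty}\mathcal E(f_t)\ge\mathcal E^*+c$. For a fixed kernel and a large sample, the GD path therefore first comes close to the Bayes error and then moves away from it for good.

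The error does not depend on the scale of the predictor, so temperature scaling cannot repair it. The theorem also allows the noise to be arbitrarily weak and confined to an arbitrarily small region.

### 3.2 The Role of Support Vectors

For Sobolev kernels, the proof is a counting argument. We show that $\hat f$ lies in a ball whose metric entropy at a constant scale is $O(n)$. Placing a linear number of mislabeled points inside a set of mass $v$ takes order $n\ln(1/v)$ bits, so $v$ cannot vanish.

For analytic kernels, $\hat f$ is essentially a polynomial of degree $O(n^{1/d})$, and such polynomials *can* overfit harmlessly. Suppose that $b\equiv1$, and let $q$ vanish at the mislabeled points but at no other sample point. For large $A$, the polynomial $Aq^2-1$ fits the data and is negative only on a tiny set. A degree bound is therefore not enough, and we use the optimality of $\hat f$.

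Let $\mathcal N=\{x:0<\pi(x)<1\}$ be the noisy region. Let $\mathcal C=\{(x,y):x\in\mathcal N,\ y=b(x)\}$ be the set of *correctly* labeled examples in it.

**Lemma 3.2 (Correctly labeled support vectors).** *Suppose that Assumption 1 holds with $\mathcal E^*>0$ and that the kernel is analytic. There is $\epsilon_0>0$ such that, with high probability, at least $\epsilon_0n$ support vectors lie in $\mathcal C$.*

The idea is that otherwise the labels of the support vectors would be predictable: nearly all would equal $-b$ on $\mathcal N$ and $b$ elsewhere. A sum of squares then separates the support vectors with a norm too small to fit random labels. This is impossible, because the support vectors determine $\hat f$.

By exchangeability, Lemma 3.2 implies that $b\hat f\le1$ on a part of $\mathcal N$ with constant mass. There $\hat f$ is either wrong already or bounded by one. Near most points where it is bounded, an inequality of Donnelly–Fefferman type rules out narrow spikes. Each nearby mislabeled point then creates a misclassified ball of volume of order $1/n$.

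**Future directions.** Our constant $c$ is small and deteriorates with $d$, so the theorem is compatible with nearly benign behavior in high dimension. We do not cover Sobolev kernels with $d\le2$ and $s\ge d$, Gaussian bandwidths of order $n^{-1/(2d)}$ or smaller, or bandwidths chosen from the data. The neural tangent result concerns the kernel method, not a finite network trained indefinitely.

## 4 Upper Bounds for Asymptotic GD

The cost of not stopping vanishes with the noise. Both results below are proved in Appendix D.

**Theorem 4.1 (A Cover–Hart bound).** *Under Assumption 1, for the Gaussian kernel with $\tau_n^2n^{1/d}\to\infty$,*
$$\limsup_{n\to\infty}\mathbb E\,\mathcal E(\hat f)\le C_d\,\mathcal E^*.$$

**Theorem 4.2 (A bound for Sobolev kernels).** *Under Assumption 1, for a Sobolev kernel of order $s$,*
$$\limsup_{n\to\infty}\mathbb E\,\mathcal E(\hat f)\le C\,(\mathcal E^*)^{d/(2s)}.$$

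Together with Theorem 3.1, these show that for Gaussian and Sobolev kernels, asymptotic GD is consistent exactly when $\mathcal E^*=0$.

**Tempered overfitting.** Cover and Hart (1967) proved the bound of Theorem 4.1, with constant $2$, for the nearest neighbor rule. The Gaussian machine is not a local rule, and on noisy data its norm is at least exponential in $n^{1/d}$ (Belkin et al., 2018b). It nevertheless obeys a bound of the same form, with a constant that depends on neither the distribution nor the bandwidth. In the terminology of Mallinar et al. (2022), its overfitting is *tempered* at low noise, whereas regression with the same kernel is predicted to be *catastrophic*.

**Future directions.** Suppose that labels are flipped at a constant rate $\mathcal E^*\le1/4$. We conjecture that the Gaussian machine has excess error at least $c_d\mathcal E^*$, matching Theorem 4.1. Our lower bound does not give this linear dependence.

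## 5 A Kernel That Needs No Early Stopping

Continuity of the kernel is not enough for Theorem 3.1. For $j\ge1$ and $z\in\mathbb Z^d$, define
$$\psi_{j,z}(x)=\prod_{l=1}^d\big(1-|2^jx^{(l)}-z^{(l)}|\big)_+^{1/2},\qquad k_j(x,x')=\sum_z\psi_{j,z}(x)\psi_{j,z}(x'),\qquad k=\sum_{j\ge1}\frac{k_j}{j(j+1)},\tag{3}$$
where superscripts denote coordinates. Since $0\le k_j\le1$, the series converges uniformly and $k$ is continuous.

**Theorem 5.1 (Consistency without stopping).** *For the kernel (3) and every distribution satisfying Assumption 1, $\mathcal E(\hat f)\to\mathcal E^*$ in probability.*

The proof is in Appendix E. Scales finer than the sample spacing absorb the noise without affecting test points. Scales near the sample spacing, which cause the errors in Theorem 3.1, carry negligible weight in comparison. The mechanism is that of Bartlett et al. (2020) for slowly decaying spectra and of Haas et al. (2023) for "spiky-smooth" kernels that change with $n$. Here the kernel is fixed.

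## 6 Related Works

**Kernel interpolation in regression.** Beyond the works in the introduction, Beaglehole et al. (2023) proved inconsistency for translation-invariant kernels on a grid. These results concern the squared loss. Our norm estimate for Sobolev kernels extends the bump constructions of Rakhlin and Zhai (2019) and Buchholz (2022).

**Interpolating classifiers in fixed dimension.** The zero-one error has been analyzed for explicit local rules, including nearest neighbors (Cover and Hart, 1967), singular Nadaraya–Watson estimators (Devroye et al., 1998; Barzilai et al., 2025), and simplicial interpolation (Belkin et al., 2018a). Kornowski et al. (2023) proved tempered overfitting for ReLU networks with one-dimensional inputs. To our knowledge, neither Theorem 3.1 nor Theorem 4.1 was known for the hard-margin kernel machine.

**Maximum margin in high dimension.** Montanari et al. (2019, 2023) computed the error of maximum margin classifiers when the dimension grows in proportion to $n$, and gave conditions for benign overfitting. Those analyses rest on Gaussian features or on universality. We do not treat Gaussian features, so our results do not include the conjecture of Wu et al. (2025) in its original form.

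**Early stopping.** Risk bounds for early-stopped GD with general losses appear in Lin et al. (2016), Wu et al. (2025), and Paik et al. (2025). Buna et al. (2026) obtained minimax rates for Gaussian mixtures. Boncoraglio and Zdeborová (2026) gave a phase diagram for kernel least squares under label noise.

**Techniques.** The lower bound on $\|\hat f\|$ through polynomial approximation follows Belkin (2018) and Belkin et al. (2018b). Lemma B.4 adapts an argument of Donnelly and Fefferman (1988) on nodal sets. The link between support vectors and test points is the leave-one-out argument (Vapnik, 1998). We use it in the moment form familiar from scenario optimization (Campi and Garatti, 2008).

## 7 Conclusion

For the standard kernels in fixed dimension, early stopping is necessary for classification accuracy as well as for calibration. Without it, GD pays a constant excess error on every noisy distribution in our model. For the Gaussian kernel, that cost is at most proportional to the Bayes error. A sufficiently rough kernel avoids it altogether.

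## A Basic Results

### A.1 Proof of Proposition 2.1

Part (b) is due to Soudry et al. (2018) and Ji and Telgarsky (2018). It applies because the features $k(x_i,\cdot)$ are linearly independent; see Wu et al. (2025, Proposition 2.2).

For (a), Lemma 3.3 of Wu et al. (2025) states that, for every $u\in\mathbb H$,
$$\widehat{\mathcal L}(f_t)+\frac{\|f_t-u\|^2}{2\eta t}\le\widehat{\mathcal L}(u)+\frac{\|u\|^2}{2\eta t}.$$
Taking $u=0$ gives $\|f_t\|^2\le2\eta t$. Let $\mathcal L$ be the population logistic risk. The Rademacher bound on this ball yields
$$\mathbb E\mathcal L(f_t)\le\mathcal L(u)+\frac{\|u\|^2}{2\eta t}+C\sqrt{\frac{\eta t}{n}}.$$
Since $\mathbb H$ is dense, $\mathbb E\mathcal L(f_{t_n})$ tends to the Bayes logistic risk. By Pinsker's inequality, $1/(1+e^{-f_{t_n}})\to\pi$ in mean square. As $\pi\ne1/2$ almost surely, (a) follows. ∎

### A.2 Proof of Proposition 2.4

**(a)** The Gaussian kernel equals $\sum_\alpha e_\alpha(x)e_\alpha(x')$, summed over multi-indices, where
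$$e_\alpha(x)=e^{-|x|^2/2\tau^2}\frac{x^\alpha}{\tau^{|\alpha|}\sqrt{\alpha!}}.$$
By Cauchy–Schwarz, each $f\in\mathbb H$ extends to an entire function with $|f(z)|\le\|f\|e^{|\operatorname{Im}z|^2/\tau^2}$.

For $x\in\mathcal X$, apply Cauchy's estimate to $\zeta\mapsto f(\zeta x)$ on the disc of radius $\tau\sqrt D\ge2$. The Taylor polynomial $p$ of $f$ of degree $D$ then satisfies
$$\|f-p\|_\infty\le e^{dD}(\tau^2D)^{-D/2}\|f\|.$$

Next let $p=\sum_\alpha p_\alpha x^\alpha\in\mathcal P_D$. Bernstein's growth inequality in each variable bounds $p$ by $3^{dD}\|p\|_\infty$ on the complex unit torus. Hence $\sum_\alpha p_\alpha^2\le9^{dD}\|p\|_\infty^2$. For $w=e^{(d-|x|^2)/2\tau^2}\ge1$ and $\tau^2D\ge1$,
$$\|wp\|^2\le e^{d/\tau^2}\sum_\alpha p_\alpha^2\,\tau^{2|\alpha|}\alpha!\le e^{4dD}(\tau^2D)^D\|p\|_\infty^2.\tag{4}$$
Set $\Lambda_n=\ln(\tau_n^2n^{1/d})\to\infty$. Then $\ln(\tau_n^2D)=\Lambda_n+O(1)$, and both conditions hold with $C_0=3$.

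**(b)** The kernel is $\int e^{-u|x-x'|^2}d\gamma(u)$ for a Gamma distribution $\gamma$, and $\gamma([D/2,D])\ge e^{-CD}$. Comparing Fourier transforms shows that it dominates, in the positive definite order, $e^{-CD}$ times the Gaussian kernel with $\tau^2=1/D$. So (4) gives (A2) with $\Lambda_n=1$.

Each $f\in\mathbb H$ extends holomorphically to $|\operatorname{Im}z|\le\ell/4$, where
$$|f(z)|^2\le\|f\|^2\big(1-4|\operatorname{Im}z|^2/\ell^2\big)^{-\beta}\le C\|f\|^2.$$
Its Chebyshev coefficients therefore decay geometrically, which gives (A1).

**(c)** The Matérn kernel with parameter $\nu$ has $s=\nu+d/2$, and the Laplace kernel has $\nu=1/2$ (Wendland, 2005). The neural tangent kernel on $\mathbb S^d$ has space $H^{(d+1)/2}(\mathbb S^d)$ (Bietti and Bach, 2021; Chen and Xu, 2021; Haas et al., 2023). Restricting to the stated smooth chart gives $H^{(d+1)/2}(\mathcal X)$. Finally, $(d+1)/2<d$ for $d\ge2$. ∎

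## B Polynomials on Random Points

Assumption 1 is in force throughout this appendix.

**Lemma B.1.** *With high probability, $|x_i-x_j|\ge n^{-3}$ for all $i\ne j$, and the following holds. For every $D\ge1$, every $p\in\mathcal P_D$, and every set $A$ of at least $4N_D$ sample points,*
$$\|p\|_\infty\le(Cn/N_D)^{3D}\max_A|p|.$$

*Proof.* The first claim fails with probability at most $Cn^{2-3d}$.

For the second, fix $D$ with $N=N_D\le n$, and set
$$m=4N,\qquad M=\lceil500n^3/N^2\rceil,\qquad u=(N/n)^3/200.$$
Let $\mathcal S$ consist of the sets $\{|p|\le1\}$, with $p\in\mathcal P_D$, that have mass at most $u$. Each is an intersection of two sets from a class of VC dimension $N$. By Sauer's lemma, $\mathcal S$ has at most $(eM/N)^{2N}$ traces on $M$ points.

Suppose that some $S\in\mathcal S$ contains $m$ sample points. Draw $M-n$ further independent points. Since $Mu\le m$, with probability at least $1/2$ at most $2m$ of them lie in $S$.

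Now condition on the unordered set of all $M$ points, and consider a trace with $j$ points. For it to have both properties, at least $l=\max\{m,j-2m\}\ge j/3$ of its points must be among the first $n$. This has probability at most $\binom jl(n/M)^l\le(9n/M)^m$. So some $S\in\mathcal S$ contains $m$ sample points with probability at most
$$2\Big(\frac{eM}N\Big)^{2N}\Big(\frac{9n}M\Big)^{4N}=2\Big(\frac{81e\,n^2}{NM}\Big)^{2N}\le2\Big(\frac N{2n}\Big)^{2N}.$$
The sum over $N\le n$ is $O(n^{-2})$.

Outside these events, $|p|\le1$ on $A$ implies that $E=\{x\in\mathcal X:|p(x)|\le1\}$ has volume at least $u/B$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\|p\|_\infty\le\big(4d\operatorname{vol}(\mathcal X)/\operatorname{vol}(E)\big)^D\sup_E|p|.$$
The claim follows by rescaling $p$. ∎

**Lemma B.2.** *On the event of Lemma B.1, let $1\le m\le n$. Let $A$ be any set of at most $m$ sample points, and let $z\notin A$ be a sample point. There is a polynomial $q$ with $q=0$ on $A$, $q(z)=1$, and*
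$$\deg q\le C_dm^{1/d},\qquad \ln\|q\|_\infty\le Cm^{1/d}\ln(en/m).$$

*Proof.* We construct $q$ as a product, in which each factor vanishes on a fixed fraction of the points that remain.

Suppose that $\#A\ge4(d+1)$. Let $D\ge1$ be the largest integer with $4N_D\le\#A$, and put $N=N_D$. Then $D\le C_d(\#A)^{1/d}$. Also $N\ge\#A/(4d+4)$, because $N_{D+1}\le(d+1)N_D$.

By Lemma B.1, no nonzero element of $\mathcal P_D$ vanishes on $A$. Choose $N$ points of $A$ that maximize the absolute value of the Vandermonde determinant for $\mathcal P_D$. By Cramer's rule, their Lagrange polynomials $\ell_1,\dots,\ell_N$ satisfy $|\ell_j|\le1$ on $A$. Hence $\|\ell_j\|_\infty\le(Cn/N)^{3D}$.

Since $\sum_j\ell_j\equiv1$, some $j$ has $|\ell_j(z)|\ge1/N$. The factor $\ell_j/\ell_j(z)$ equals one at $z$ and vanishes on $N-1\ge\#A/(8d+8)$ points of $A$. The logarithm of its norm is at most $C(\#A)^{1/d}\ln(en/\#A)$.

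Delete these points and repeat. The sizes $m_j$ of the successive sets satisfy $m_j\le\theta^jm$, where $\theta=1-1/(8d+8)$. So the degrees sum to at most $C_dm^{1/d}$. The logarithms of the norms are also summable, because
$$m_j^{1/d}\ln(en/m_j)\le C_d\,(m_j/m)^{1/(2d)}\,m^{1/d}\ln(en/m).$$

Fewer than $4(d+1)$ points remain at the end. For each such point $a$, use the factor $\langle x-a,z-a\rangle/|z-a|^2$, whose norm is at most $Cn^3$. Since $\ln(en)\le C_dm^{1/d}\ln(en/m)$, the product of all the factors has the stated properties. ∎

**Lemma B.3.** *Fix a measurable $\tilde b:\mathcal X\to\{\pm1\}$ and $\epsilon\in(0,1]$, and let the kernel be analytic. With high probability, the following holds for every $I\subset[n]$ that contains at most $\epsilon n/2$ indices with $y_i\ne\tilde b(x_i)$. Some $f\in\mathbb H$ satisfies $y_if(x_i)\ge1$ for all $i\in I$, and*
$$\ln\|f\|\le(\epsilon n)^{1/d}\big(C_dC_0\Lambda_n+C\ln(e/\epsilon)\big).\tag{5}$$
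*The constants do not depend on $\tilde b$ or $\epsilon$.*

*Proof.* By approximating $2\tilde b$ in $L^1(\mu)$, fix a polynomial $q_0$ with $\mu\{\tilde bq_0<1\}<\epsilon/2$. With high probability, at most $\epsilon n/2$ sample points lie in this set. Then, for every admissible $I$, the set $A=\{i\in I:y_iq_0(x_i)<1\}$ has at most $\epsilon n$ elements.

For each $i\in I$, Lemma B.2 with $m=\epsilon n$ gives a polynomial $q_i$ that equals one at $x_i$ and vanishes at $x_j$ for all $j\in A\setminus\{i\}$. Let $U\ge1$ be the common bound on their norms, and set
$$p=\sum_{i\in A}y_iq_i+(1+nU)\,q_0\sum_{i\in I\setminus A}q_i^2.$$
For $i\in A$ we have $p(x_i)=y_i$. For $i\in I\setminus A$ we have $y_ip(x_i)\ge-nU+(1+nU)=1$.

Since $q_0$ is fixed, for large $n$,
$$\deg p\le C_d(\epsilon n)^{1/d},\qquad \ln\|p\|_\infty\le C(\epsilon n)^{1/d}\ln(e/\epsilon).$$
Take $f=wp$, with $w$ from (A2). ∎

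**Lemma B.4.** *For all $L\ge1$ and $\epsilon\in(0,1)$, there is $M=M(d,L,\epsilon)\ge1$ with the following property. For every $D\ge1$ and $p\in\mathcal P_D$,*
$$\sup_{Q(x,L/D)}|\nabla p|\le MD\,|p(x)|$$
*for all $x\in\mathcal X$ outside a set of volume at most $\epsilon$.*

*Proof.* It suffices to obtain an exceptional set of volume $C_d\epsilon$.

*One variable.* Let $F\ne0$ be a real polynomial of degree at most $2D$, with complex roots $z_j$. The weak-type inequality for logarithmic derivatives (Borwein and Erdélyi, 1995, Section 7.2) states that $\{x\in\mathbb R:|F'(x)|>u|F(x)|\}$ has length $O(D/u)$, with an absolute constant. Thus
$$|F'(x)|\le(D/\epsilon)|F(x)|\tag{6}$$
outside a set of length $O(\epsilon)$.

Remove also the intervals $|x-\operatorname{Re}z_j|<\epsilon/D$, of total length at most $4\epsilon$. On their complement, the integral of $\sum_j|x-z_j|^{-2}$ is at most $4D^2/\epsilon$. This sum is therefore at most $D^2/\epsilon^2$ outside a further set of length $4\epsilon$.

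At each remaining $x$ and for $|v|\le L/D$, the inequality $\ln(1+u)\le u$ gives
$$\ln\frac{|F(x+v)|}{|F(x)|}=\frac12\sum_j\ln\Big|1+\frac v{x-z_j}\Big|^2\le v\frac{F'(x)}{F(x)}+\frac{v^2}2\sum_j\frac1{|x-z_j|^2}\le\frac L\epsilon+\frac{L^2}{\epsilon^2}=:\ln M_1.\tag{7}$$

*Several variables.* Let $F=\sum_{|\alpha|\le d+1}D^{-2|\alpha|}(\partial^\alpha p)^2$. Apply (6) to the finitely many derivatives of $p$, along lines parallel to the axes. Lines on which a polynomial vanishes identically need no exceptional set. By Fubini's theorem, $F\le C_d\epsilon^{-2(d+1)}p^2$ outside volume $C_d\epsilon$ in $\mathcal X$.

Let $T_j$ average a function over shifts by $[-L/D,L/D]$ in coordinate $j$. It maps nonnegative polynomials of degree at most $2D$ to such polynomials. Applying (7) along lines, once for each coordinate, gives $T_1\cdots T_dF\le M_1^dF$ outside volume $C_d\epsilon$.

The left side is the average of $F$ over $Q(x,L/D)$. The embedding $H^{d+1}\subset C^1$ on $[-L,L]^d$, rescaled by $D$, gives
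$$\sup_{Q(x,L/D)}|\nabla p|^2\le C(d,L)\,D^2\,T_1\cdots T_dF(x).$$
Combining the three inequalities proves the lemma. ∎

## C Lower Bounds for Asymptotic GD

### C.1 Proof of Lemma 3.2

We first bound $\|\hat f\|$ from below. Let $D=\lceil an^{1/d}\rceil$, so that $N_D\le2a^dn$ for large $n$. By the VC inequality, with high probability the empirical and population errors of all $p\in\mathcal P_D$ differ by at most $Ca^{d/2}$.

Fix $a>0$ so that this is less than $\mathcal E^*$. Every polynomial has population error at least $\mathcal E^*$, so no $p\in\mathcal P_D$ classifies the whole sample correctly. Hence $\|\hat f-p\|_\infty\ge1$ for all $p\in\mathcal P_D$, and (A1) yields
$$\ln\|\hat f\|\ge a\Lambda_nn^{1/d}/C_0.\tag{8}$$

Define $\tilde b=-b$ on $\mathcal N$ and $\tilde b=b$ elsewhere. Almost surely, $y_i\ne\tilde b(x_i)$ holds exactly when $(x_i,y_i)\in\mathcal C$. Since $\Lambda_n\ge1$, we can fix $\epsilon>0$ so small that the right side of (5) is less than the right side of (8) for every $n$.

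Let $I$ be the set of support vectors, and suppose that at most $\epsilon n/2$ of them lie in $\mathcal C$. Lemma B.3 holds uniformly over $I$. It gives a function that satisfies the constraints in $I$ and has smaller norm than $\hat f$. But $\hat f$ minimizes the norm under these constraints alone. This contradiction proves the lemma with $\epsilon_0=\epsilon/2$. ∎

### C.2 Proof of Theorem 3.1 for Analytic Kernels

**Step 1: From support vectors to test points.** Let $q=\mu(\mathcal C)$ and $U_n=\mu\{(x,y)\in\mathcal C:y\hat f_n(x)>1\}$.

Fix an integer $r$ and draw $r$ further examples, keeping the kernel unchanged. Then $\mathbb EU_n^r$ is the probability that all of them lie in $\mathcal C$ and have margin greater than one under $\hat f_n$. On this event $\hat f_{n+r}=\hat f_n$, so none of them is a support vector of $\hat f_{n+r}$.

Let $W$ count the examples among all $n+r$ that lie in $\mathcal C$ and are not support vectors of $\hat f_{n+r}$. Exchangeability gives
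$$\mathbb EU_n^r\le\mathbb E\frac{\binom Wr}{\binom{n+r}r}\le\mathbb E\Big(\frac W{n+r}\Big)^r.$$
By Lemma 3.2 and the law of large numbers, $\limsup_n\mathbb EU_n^r\le(q-\epsilon_0)^r$. Hence
$$\limsup_n\Pr(U_n>q-\epsilon_0/2)\le\Big(\frac{q-\epsilon_0}{q-\epsilon_0/2}\Big)^r.$$
This holds for every $r$, so the left side is zero. Put $\kappa=\epsilon_0/8$. With high probability,
$$\mu\{x\in\mathcal N:b(x)\hat f(x)\le1\}\ge4\kappa.$$

If $\mu\{b\hat f<0\}\ge\kappa$, then $\Delta(\hat f)\ge\omega(\kappa)$ by (1), and we are done. We may therefore assume that
$$G=\{x\in\mathcal N:|\hat f(x)|\le1\}\quad\text{has}\quad\mu(G)\ge3\kappa.$$

**Step 2: Both signs occur near many points of $G$.** Apply Lemma B.3 with $\tilde b=b$, $\epsilon=1$, and $I=[n]$, which is admissible with high probability since $\mathcal E^*<1/2$. It gives $\ln\|\hat f\|\le C\Lambda_nn^{1/d}$. For a large fixed $a$ and $D=\lceil an^{1/d}\rceil$, condition (A1) then provides $p\in\mathcal P_D$ with $\|\hat f-p\|_\infty\le1/8$.

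Let $h=L/D$. Define $\rho_{+1}=\pi\rho$ and $\rho_{-1}=(1-\pi)\rho$, extended by zero outside $\mathcal X$. The probability that $Q(x,h)$ contains no sample point with label $y$ is at most $\exp(-n\int_{Q(x,h)}\rho_y)$. By Lebesgue's differentiation theorem, this bound tends to $\exp(-(2L/a)^d\rho_y(x))$ for almost every $x$.

Both $\rho_{+1}$ and $\rho_{-1}$ are positive $\mu$-almost everywhere on $\mathcal N$. By dominated convergence and Markov's inequality, we can fix $L\ge1$ with the following property. For large $n$, with probability at least $1-\delta/2$, the points $x\in\mathcal N$ whose cube $Q(x,h)$ misses one of the labels have mass at most $\kappa/2$.

Remove from $G$:

- the points whose cube misses one of the labels;
- the points with $Q(x,2h)\not\subset\mathcal X$, of mass at most $\kappa/2$ for large $n$;
- the exceptional set of Lemma B.4 for $p$, with $2L$ in place of $L$, chosen to have mass at most $\kappa$.

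The remaining set $G'$ has $\mu(G')\ge\kappa$.

For $x\in G'$ we have $|p(x)|\le2$, so $|\nabla p|\le2MD$ on $Q(x,2h)$. For each $y\in\{\pm1\}$, some $x_i\in Q(x,h)$ has label $y$, and so $yp(x_i)\ge7/8$. On the ball of radius $1/(4MD)\le h$ around $x_i$,
$$y\hat f\ge\tfrac78-\tfrac12-\tfrac18>0.$$
Thus each strict sign of $\hat f$ occupies at least a fraction $\theta=\theta(d,L,M)>0$ of $Q(x,2h)$.

**Step 3: Integration.** Let $g=(2\pi-1)\rho$ and $H=|g|\mathbf 1\{g\hat f<0\}$, extended by zero, so that $\Delta(\hat f)=\int H$. If $g(x)\hat f(x')<0$, then
$$H(x')=\big(\operatorname{sign}(g(x))\,g(x')\big)_+\ge|g(x)|-|g(x)-g(x')|.$$
Average $H$ over $Q(x,2h)$ and integrate over $x\in G'$. By Fubini's theorem and Step 2,
$$\Delta(\hat f)\ \ge\ \theta\int_{G'}|g|-\sup_{v\in Q(0,2h)}\|g(\cdot+v)-g\|_{L^1}\ \ge\ \theta\,\omega(\kappa)-o(1).$$
The last step uses continuity of translation in $L^1$. The theorem follows with $c=\theta\,\omega(\kappa)/2$. ∎

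### C.3 Proof of Theorem 3.1 for Sobolev Kernels

**Lemma C.1.** *Under Assumption 1, for a Sobolev kernel of order $s$,*
$$\limsup_{n\to\infty}n^{-2s/d}\,\mathbb E\|\hat f\|^2\le C\mathcal E^*.$$

*Proof.* Fix $\epsilon>0$ and a smooth $u_0$ with $|u_0|\le2$ and $\mu\{bu_0<1\}\le\epsilon$. Set
$$a_i=(y_i-u_0(x_i))\mathbf 1\{y_iu_0(x_i)<1\},\qquad\text{so that}\qquad\mathbb Ea_i^2\le9(\mathcal E^*+\epsilon).$$
If functions $u_1,\dots,u_n$ satisfy $u_i(x_j)=\mathbf 1\{i=j\}$, then $u_0+\sum_ia_iu_i$ is feasible in (2). With $h=n^{-1/d}$, it suffices to choose them so that
$$\mathbb E\Big\|\sum_{i=1}^na_iu_i\Big\|_{H^s(\mathbb R^d)}^2\le C(\mathcal E^*+\epsilon)h^{-2s}.\tag{9}$$

Fix an integer $m\ge s$ and a smooth $\varphi$ supported in the open unit ball, with $\varphi(0)=1$. By Plancherel's theorem, for $0<r\le1$,
$$\|v\|_{H^s}^2\le C\big(r^{-2s}\|v\|_{L^2}^2+r^{2(m-s)}\|v\|_{H^m}^2\big).\tag{10}$$

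*Case $d\ge3$.* Write $r_{ij}=|x_i-x_j|$, and take
$$u_i(x)=\varphi\Big(\frac{x-x_i}h\Big)\prod_{j\ne i:\,r_{ij}<h}\frac{\langle x-x_j,x_i-x_j\rangle}{r_{ij}^2}.$$
On the support of $u_i$, each affine factor is bounded by $2h/r_{ij}$ and has gradient of norm $1/r_{ij}$. Let $J_i$ count the indices $j\ne i$ with $r_{ij}<2h$. By Leibniz's rule, each derivative of $u_i$ of order $l\le m$ is bounded by
$$Ch^{-l}(1+J_i)^m\prod_{j\ne i:\,r_{ij}<h}\frac{2h}{r_{ij}}.$$
The support of $u_i$ meets at most $J_i$ other supports, and $1+J_i\le2^{J_i}$. So Cauchy–Schwarz gives, for $l\in\{0,m\}$,
$$\Big\|\sum_ia_iu_i\Big\|_{H^l}^2\le Ch^{d-2l}\sum_ia_i^2Z_i,\qquad Z_i=\prod_{j\ne i:\,r_{ij}<2h}\frac{Ch^2}{r_{ij}^2}.$$
By independence,
$$\mathbb E[Z_i\mid x_i,y_i]\le\Big(1+CBh^d\int_{|v|<2}|v|^{-2}\,dv\Big)^{n}\le C,$$
since $nh^d=1$ and the integral is finite for $d\ge3$. Now (10) with $r=h$ gives (9).

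*Case $s<d$.* Let $r_i$ be the largest number of the form $2^{-l}h$, with $l\ge0$ an integer, that is at most $\frac12\min_{j\ne i}|x_i-x_j|$. Take $u_i=\varphi((\cdot-x_i)/r_i)$. These functions have disjoint supports, and $\Pr(r_i=2^{-l}h\mid x_i,y_i)\le C2^{-ld}$.

Let $v_l$ be the sum of $a_iu_i$ over the indices with $r_i=2^{-l}h$. By (10) with $r=2^{-l}h$,
$$\mathbb E\|v_l\|_{H^s}^2\le C(\mathcal E^*+\epsilon)\,n2^{-ld}(2^{-l}h)^{d-2s}=C(\mathcal E^*+\epsilon)h^{-2s}4^{-l(d-s)}.$$
Summing over $l$ with Minkowski's inequality gives (9). ∎

We use the entropy bound of Birman and Solomjak (1967). For $s>d/2$ and $R\ge1$,
$$\text{the ball }\{\|f\|\le R\}\text{ has a }\tfrac14\text{-net in }\|\cdot\|_\infty\text{ of size at most }\exp(CR^{d/s}).\tag{11}$$

*Proof of the theorem.* By Lemma C.1 and Markov's inequality, there is $M\ge1$ such that, for large $n$, $\|\hat f\|\le Mn^{s/d}$ with probability at least $1-\delta/2$. By (11), this ball has a deterministic net $\mathcal G$ of size at most $e^{Kn}$, where $K=CM^{d/s}$.

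For $g\in\mathcal G$, let
$$W_g=\{(x,y):y=-b(x),\ yg(x)\ge3/4\}.$$
Fix $v\in(0,1)$ with $2e^Kv^{\mathcal E^*/2}\le1/2$. If $\mu(W_g)\le v$, then $W_g$ contains at least $\mathcal E^*n/2$ examples with probability at most $2^nv^{\mathcal E^*n/2}$. By a union bound, this happens for some such $g$ with probability at most $2^{-n}$.

With high probability, at least $\mathcal E^*n/2$ examples have $y_i=-b(x_i)$. All of them lie in $W_g$ for the element $g\in\mathcal G$ nearest to $\hat f$. Hence $\mu(W_g)>v$ for this $g$. On $W_g$ we have $b\hat f\le-1/2$, so (1) gives $\Delta(\hat f)\ge\omega(v)$. ∎

## D Upper Bounds for Asymptotic GD

### D.1 Proof of Theorem 4.1

Fix $\epsilon\in(2\mathcal E^*,1]$, and apply Lemma B.3 with $\tilde b=b$ and $I=[n]$. Since $C_0=3$ and $\Lambda_n\to\infty$, the second term in (5) is eventually negligible. So, with high probability,
$$\ln\|\hat f\|\le K\Lambda_n(\epsilon n)^{1/d},$$
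where $K$ depends only on $d$. Let $D=\lceil6K(\epsilon n)^{1/d}\rceil$. By (A1), some $p\in\mathcal P_D$ satisfies $\|\hat f-p\|_\infty\le e^{-\Lambda_nD/6}$.

Suppose that $4N_D$ support vectors share a label $y$. At each of them, $|p-y|\le e^{-\Lambda_nD/6}$. Lemma B.1, applied to $p-y$, gives
$$\|\hat f-y\|_\infty\le\big(1+(Cn/N_D)^{3D}\big)e^{-\Lambda_nD/6}<1$$
for large $n$, because $n/N_D$ is bounded and $\Lambda_n\to\infty$. This is impossible when the sample contains both labels, which it does with high probability.

Thus, with high probability, there are fewer than $8N_D\le C_d\epsilon n$ support vectors. The same holds for $n+1$ examples with the same kernel.

If $\hat f_n$ errs on a new example, that example is a support vector of $\hat f_{n+1}$. By exchangeability, $\mathbb E\,\mathcal E(\hat f_n)$ is at most the expected fraction of support vectors among $n+1$ examples. This is at most $C_d\epsilon+o(1)$. Let $\epsilon\downarrow2\mathcal E^*$. ∎

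### D.2 Proof of Theorem 4.2

For each $j\in[n]$, (11) gives a net $\mathcal G_j$ of size at most $e^{Cj}$ for the ball of radius $j^{s/d}$. A fixed $g$ satisfies $y_ig(x_i)\ge3/4$ for all $i$ with probability at most $\exp(-n\,\mu\{yg<3/4\})$. So, with probability at least $1-1/n$, for every $j$, each $g\in\mathcal G_j$ with this property has
$$\mu\{yg<3/4\}\le(Cj+2\ln n)/n.$$

Apply this with $j=\lceil\|\hat f\|^{d/s}\rceil$ and the element of $\mathcal G_j$ nearest to $\hat f$. We obtain
$$\mathcal E(\hat f)\le C\big(\|\hat f\|^{d/s}+\ln(en)\big)/n,$$
which also holds trivially when $j>n$. Take expectations, use Jensen's inequality with $d/s<2$, and apply Lemma C.1. ∎

## E Proof of Theorem 5.1

The functions $\psi_{j,z}^2$ form a partition of unity, so $k_j(x,x)=1$. Also $k_j(x,x')=0$ unless $x'\in Q(x,2^{1-j})$. On distinct points, the Gram matrix of $k_j$ is therefore the identity for large $j$, and $k$ is strictly positive definite. A function orthogonal to every $\psi_{j,z}$ vanishes at each of its interior Lebesgue points. So the span of the $\psi_{j,z}$ is dense in $L^2(\mathcal X)$.

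Set
$$J=\lceil\log_2(n)/d\rceil,\qquad L=\lceil\log_2(J)/(4d)\rceil,\qquad J'=J+L.$$
Then $2^{Jd}$ is of order $n$, and $2^{Ld}$ is of order $J^{1/4}$.

Write $\hat f=\sum_i\alpha_ik(x_i,\cdot)$ and expand $k$ by (3). This gives
$$\hat f=\sum_{j,z}\theta_{j,z}\psi_{j,z},\qquad \|\hat f\|^2=\sum_{j,z}j(j+1)\theta_{j,z}^2.$$
Split $\hat f=f^{\rm lo}+f^{\rm mid}+f^{\rm hi}$ according to $j<J-L$, $J-L\le j<J'$, and $j\ge J'$. Below, $o_P$ and $O_P$ denote orders in probability.

**Fine scales.** The function $f^{\rm hi}$ vanishes outside a set of mass $Cn2^{-J'd}=o(1)$. Call $x_i$ *isolated* if $Q(x_i,2^{1-J'})$ contains no other sample point. The expected number of non-isolated points is $o(n)$.

With high probability, the Gram matrix of $k_j$ is the identity for all $j\ge3J$. The Gram matrix $G$ of $\sum_{j\ge J'}k_j/(j(j+1))$ is then block diagonal. It equals $I/J'$ on the isolated points and dominates $I/(3J)$ on the others.

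Let $\sigma^2=\int(y-2\pi+1)^2d\mu$. Fix $\epsilon>0$ and a finite combination $u$ of the $\psi_{j,z}$ with $\int(y-u)^2d\mu\le\sigma^2+\epsilon$. Interpolating the bounded residuals $r_i=y_i-u(x_i)$ with the fine scales gives a feasible function in (2). Therefore
$$\|\hat f\|^2\le O(1)+r^\top G^{-1}r\le J'n\big(\sigma^2+\epsilon+o_P(1)\big).\tag{12}$$

Let $\phi(v)=\min\{4,(1-v)_+^2\}$, which is bounded, monotone, and $4$-Lipschitz. For isolated points, $f^{\rm hi}(x_i)=\alpha_i/J'$. The margin constraints then give
$$\|\hat f\|^2\ge\alpha^\top G\alpha\ge J'\sum_{i\text{ isolated}}f^{\rm hi}(x_i)^2\ge J'\sum_{i\text{ isolated}}\phi\big(y_i(f^{\rm lo}+f^{\rm mid})(x_i)\big).\tag{13}$$

**Middle scales.** By (12), the squares of the middle coefficients sum to $O_P(n/J)$. Let $n_{j,z}$ count the sample points at which $\psi_{j,z}>0$. For each middle level $j$,
$$\mathbb E\sum_zn_{j,z}^2\le Cn(1+n2^{-jd})\le CnJ^{1/4}.$$
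Cauchy–Schwarz over the $2L$ middle levels gives
$$\frac1n\sum_i|f^{\rm mid}(x_i)|\le\frac1n\sum_{j\text{ middle},\,z}|\theta_{j,z}|\,n_{j,z}=O_P\Big(\sqrt{LJ^{-3/4}}\Big)=o_P(1).$$
Replacing $n_{j,z}$ by its expectation shows in the same way that $\int|f^{\rm mid}|\,d\mu=o_P(1)$. Combining with (12) and (13),
$$\frac1n\sum_i\phi\big(y_if^{\rm lo}(x_i)\big)\le\sigma^2+\epsilon+o_P(1).$$

**Coarse scales.** The function $f^{\rm lo}$ lies in a deterministic linear space of dimension at most $C2^{(J-L)d}=o(n)$. Since $\phi$ is bounded and monotone, the corresponding loss class is bounded and has pseudo-dimension $o(n)$. Its empirical and population means therefore differ by $o_P(1)$ uniformly. Restoring $f^{\rm mid}$ and $f^{\rm hi}$ gives
$$\int\phi(y\hat f(x))\,d\mu\le\sigma^2+\epsilon+o_P(1).$$

Let $\bar f$ be $\hat f$ clipped to $[-1,1]$. Then $\phi(y\hat f)=(y-\bar f)^2$, so the left side equals $\sigma^2+\|\bar f-(2\pi-1)\|_{L^2(\mu)}^2$. As $\epsilon$ is arbitrary, this $L^2$ distance tends to zero in probability. Since $2\pi-1\ne0$ almost surely, $\mu\{b\hat f\le0\}\to0$ in probability, and hence $\mathcal E(\hat f)\to\mathcal E^*$. ∎
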